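# A DIMENSION-FREE DECOMPOSITION ALGORITHM FOR CHANCE-CONSTRAINED PROBLEMS WITH FEW INTEGER RECOURSE VARIABLES PER SCENARIO

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider two-stage chance-constrained problems with continuous first-stage variables and bounded convex mixed-integer recourse, with $p$ general integer variables per scenario. Second-stage feasibility is required up to a distance $\epsilon$. We give a branch-and-cut algorithm that finds such a solution within a given cost budget, or proves that no exactly feasible solution meets the budget. Suppose that the first-stage set lies in a Euclidean ball of radius $R$ and that at most $\kappa$ scenarios may be violated, and put $d=\lceil R^2/\epsilon^2\rceil$. Then the tree has at most $\binom{\kappa+d+2}{d+1}2^{pd}$ nodes, whatever the first-stage dimension and the ranges of the integer variables. For linear data and fixed $p$ and $R/\epsilon$, the running time is polynomial. For $p\ge1$, small $\epsilon/R$ and sufficiently high dimension, we prove that the exponent is optimal up to a constant factor among all decomposition algorithms. For arbitrary distributions, $O(d(p+1)/\alpha)$ samples suffice if the risk level $\alpha$ may be doubled, and in the same regime this is optimal for $\alpha\le1/16$. An $\ell_1$ version gives a bicriteria approximation scheme for linear resource planning with fixed $p$ and a universal resource of bounded relative price.

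**Key words.** Chance constraints; Integer recourse; Branch-and-cut; Approximation scheme; Lower bounds; Sample complexity

**AMS subject classifications.** 90C15, 90C11, 90C60, 68Q25

## 1. Introduction

This paper concerns the two-stage chance-constrained problem

$$\mathrm{OPT}=\min\{cx:\ \Pr(x\in C(\omega))\ge 1-\alpha,\ x\in X\}.\tag{CCP}$$

Here $X\subset\mathbb R^n$ is compact and convex, and $C(\omega)$ is the set of first-stage decisions that admit a feasible recourse in scenario $\omega$. The recourse constraints are convex. They involve $p$ general integer variables and any number of continuous ones. A point $x\in X$ is *$\epsilon$-feasible* if, with probability at least $1-\alpha$, it lies within distance $\epsilon$ of $C(\omega)$.

For one scenario with linear data and fixed $p$, the problem is polynomially solvable by Lenstra's theorem [16]. This fails for many scenarios. Exact feasibility is NP-hard already for $n=p=1$ and $\alpha=0$, because it contains simultaneous Diophantine approximation [14]. The purpose of decomposition is to solve a problem with $h$ scenarios through a manageable number of single-scenario problems. We ask how many are needed once a tolerance is allowed.

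Lodi, Malaguti, Monaci, Nannicini and Paronuzzi [19] gave a decomposition algorithm for (CCP), extending the method of Luedtke [20] to integer recourse. It separates from the convex hull of each $C(\omega)$, and branches on a coordinate of $x$ when no such cut exists. Their termination argument allows on the order of $2^h$ branchings on scenario indicators and uses a covering by $\epsilon$-balls, whose size is exponential in $n$. Other general methods for integer recourse also rely on spatial branching [7] or on repeated convexification [25]. The complexity bounds that we know of are exponential in the number of linking variables or treat it as a fixed parameter; see [5, 17, 26]. The standard sample-size bounds also grow with $n$ [6, 21]. Lauer [15] obtains dimension-free sample bounds under a margin, for constraints composed of finitely many functions of inner-product form. Those bounds grow with the number of component functions and do not address the solution of the sampled problem.

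We show that the first-stage dimension can be removed from the exponent, and we determine what takes its place. Let $X$ have Euclidean radius at most $R$, let $\kappa$ be the largest number of scenarios that may be violated together, and put

$$d=\lceil R^2/\epsilon^2\rceil,\qquad \Lambda=d\,\bigl(p+\log_2(2+\kappa/d)\bigr).\tag{1.1}$$

Our results are the following.

1. A branch-and-cut tree with $2^{O(\Lambda)}$ nodes finds an $\epsilon$-feasible point of cost at most $t$, or proves $\mathrm{OPT}>t$ (Theorem 2.3). For linear data and fixed $p$ and $R/\epsilon$, an $\epsilon$-feasible point of cost at most OPT is found in polynomial time, with both $n$ and $h$ part of the input (Theorem 3.1).
2. For $p\ge1$, $\epsilon\le R/1000$ and $n$ sufficiently large, every algorithm that treats scenarios separately must exchange $2^{\Omega(\Lambda)}$ bits with the subproblems. This holds whatever its cuts, branching rules and computing power (Theorem 4.2).
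3. For arbitrary distributions, $O(d(p+1)/\alpha)$ samples suffice to reach risk level $2\alpha$ with probability $3/4$ (Theorem 3.2). Under the conditions of item 2 and for $\alpha\le1/16$, no algorithm improves on this by more than a constant factor (Theorem 4.3).
4. The same bounds hold for $\ell_1$ tolerance on a simplex, where $d$ is logarithmic in $n$. For linear resource planning with fixed $p$ and a universal resource of bounded relative price, this gives cost $(1+\theta)\mathrm{OPT}$ and risk $(1+\gamma)\alpha$ with no feasibility tolerance. The algorithm is randomized, and its time is polynomial in the input length and $1/\alpha$ for all fixed $\theta,\gamma>0$ (Corollary 5.1).

The algorithm replaces the convex hull by a disjunction. If $\hat x$ is farther than $\epsilon$ from a scenario set, then the part of that set in $X$ is covered by $2^p$ halfspaces, *each* at distance $\epsilon$ from $\hat x$. Branching on these halfspaces raises the minimum of a strongly convex function by $\epsilon^2$ in every child. Hence each path contains at most $d$ cuts, although the deterministic equivalent has $h(p+1)$ integer variables.

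Both ingredients have a history. The disjunction comes from the lattice-free optimality certificates of Baes, Oertel and Weismantel [2] and Basu et al. [3], which rest on the parity argument associated with Doignon's theorem [10]. The progress argument is that of the perceptron [23], with the potentials of mirror descent [22]. Combining a margin argument with enumeration is known from clustering [1] and from agnostic learning of halfspaces [4, 9], where exponents of order $1/\epsilon^2$ also appear. Our contribution is to obtain from these ideas an algorithm for general integer recourse, together with matching lower bounds.

Section 2 presents the algorithm and its analysis. Section 3 treats bit complexity, general distributions and recourse costs. Section 4 contains the lower bounds, Section 5 the application, and Section 6 some concluding remarks.

## 2. Decomposition algorithm for (CCP)

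Distances are measured in a norm $\|\cdot\|$ with dual norm $\|\cdot\|_*$, and $B=\{b:\|b\|\le\epsilon\}$. We say that $x$ is *$\epsilon$-close* to $C$ if $(x+B)\cap C\neq\emptyset$. We write $[m]=\{1,\dots,m\}$, and set $\mathrm{OPT}=+\infty$ if (CCP) is infeasible. Our assumptions are the following.

**A1.** There are $h$ scenarios, with sets $C_1,\dots,C_h$ and probabilities $\pi_1,\dots,\pi_h$.

**A2.** Each scenario set has the form
$$C=\{x\in\mathbb R^n:\ g(x,v,y)\le0\text{ for some }v\in V,\ y\in Y\}.$$
Here $g$ is a finite vector of real-valued convex functions, $V$ is a nonempty compact box, and $Y\ne\emptyset$ is the set of integer points of a bounded box in $\mathbb R^p$. All three may depend on the scenario.

**A3.** $X$ is nonempty, compact and convex. There is a continuous function $\Phi:X\to\mathbb R$ with $\max\Phi-\min\Phi\le R^2$, where $R>0$, such that for $x,x'\in X$ and $0\le\theta\le1$,
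$$\Phi(\theta x+(1-\theta)x')\le\theta\Phi(x)+(1-\theta)\Phi(x')-\theta(1-\theta)\|x-x'\|^2.\tag{2.1}$$

Assumption A1 is dropped in Section 3.2. We use two instances of A3.

* *Euclidean setting.* The norm is $\ell_2$, $X$ lies in the ball of radius $R$ about the origin, and $\Phi(x)=\|x\|_2^2$. This is the tolerance used in [19].
* *Budget setting.* The norm is $\ell_1$ and $X\subseteq\{x\ge0:\sum_ix_i\le U\}$. With $x_0=U-\sum_{i\ge1}x_i$, take $\Phi(x)=2U\sum_{i=0}^nx_i\ln(x_i/U)$. Then (2.1) is the strong convexity of negative entropy (Pinsker's inequality), and $R^2=2U^2\ln(n+1)$.

Put $\pi(J)=\sum_{k\in J}\pi_k$ and $\kappa=\max\{|J|:\pi(J)\le\alpha\}$, and define $d$ and $\Lambda$ by (1.1).

### 2.1. Separation with $2^p$ halfspaces

Fix a scenario set $C$ and a point $\hat x$. For $y\in\mathbb R^p$ define

$$\psi(y)=\min\{\max_jg_j(x,v,y):\ x\in\hat x+B,\ v\in V\}.$$

This function is finite and convex on $\mathbb R^p$, so it has a subgradient everywhere. The point $\hat x$ is $\epsilon$-close to $C$ exactly when $\min_Y\psi\le0$. Minimizing $\psi$ over the points of $Y$ that satisfy some linear inequalities is a single-scenario convex mixed-integer program.

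**Algorithm 2.1** Separate$(\hat x,C)$

1. Set $Z_1=Y$ and $i=1$.
2. While $Z_i\ne\emptyset$:
   * Let $y^i$ be the lexicographically smallest minimizer of $\psi$ over $Z_i$.
   * If $\psi(y^i)\le0$, return "close".
   * Choose $s^i\in\partial\psi(y^i)$, set $Z_{i+1}=\{y\in Z_i:(s^i)^\top(y-y^i)<0\}$, and increase $i$.
3. For each generated $y^i$, define the convex set
$$D_i=\{x\in X:\ g(x,v,y)\le0\text{ and }(s^i)^\top(y-y^i)\ge0\text{ for some }v\in V,\ y\in\mathrm{Conv}(Y)\}.$$
4. For each nonempty $D_i$, return a vector $u^i$ with $\|u^i\|_*=1$ and $(u^i)^\top(x-\hat x)\ge\epsilon$ for all $x\in D_i$.

In the Euclidean setting, step 4 amounts to projecting $\hat x$ onto $D_i$.

**Proposition 2.1.** *Under A2 and A3, Algorithm 2.1 generates at most $2^p$ points $y^i$. It returns "close" if and only if $\hat x$ is $\epsilon$-close to $C$. Otherwise the vectors in step 4 exist, and*
$$C\cap X\subseteq\bigcup_i\{x:(u^i)^\top(x-\hat x)\ge\epsilon\}.\tag{2.2}$$

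*Proof.* The sets $Z_i$ are nested, so $\psi(y^1)\le\psi(y^2)\le\cdots$. Thus "close" is returned exactly when $\psi(y^1)\le0$. Assume from now on that $\psi(y^1)>0$.

Since $y^i\notin Z_{i+1}$, the generated points are distinct. Suppose that $i<j$ and $y^i\equiv y^j\pmod 2$. Then $\bar y=(y^i+y^j)/2$ belongs to $Y$. We claim that $\bar y\in Z_j$, that is, $(s^l)^\top(\bar y-y^l)<0$ for all $l<j$. For $l<i$, both $y^i$ and $y^j$ satisfy this strict inequality. For $i\le l<j$, the point $y^j$ satisfies it, while
$$(s^l)^\top(y^i-y^l)\le\psi(y^i)-\psi(y^l)\le0.$$
Averaging proves the claim. Consequently
$$\psi(y^j)\le\psi(\bar y)\le\tfrac12\bigl(\psi(y^i)+\psi(y^j)\bigr)\le\psi(y^j),$$
so $\psi$ takes the same value at $y^i$, $y^j$ and $\bar y$. As $y^j\in Z_i$, the tie-breaking rule implies that $y^i$ precedes $y^j$ lexicographically. Then $\bar y$ also precedes $y^j$, contradicting the choice of $y^j$. The generated points therefore have distinct parities, and there are at most $2^p$ of them.

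Suppose that some $x\in D_i$ lies in $\hat x+B$, and let $y$ be as in the definition of $D_i$. Then $\psi(y)\le0$. But the subgradient inequality gives $\psi(y)\ge\psi(y^i)>0$. Hence the convex sets $D_i$ and $\hat x+B$ are disjoint. If $D_i\ne\emptyset$, they are separated by a vector $u^i$ of dual norm one, so that
$$\inf_{x\in D_i}(u^i)^\top(x-\hat x)\ge\max_{b\in B}(u^i)^\top b=\epsilon.$$

Finally, let $x\in C\cap X$ have recourse $(v,y)$ with $y\in Y$. The last set $Z_i$ is empty, so $(s^i)^\top(y-y^i)\ge0$ for some $i$. Then $x\in D_i$, which proves (2.2). ∎

### 2.2. The search tree

The cost enters the master problem as a constraint $cx\le t$, and the master minimizes $\Phi$. A node is a pair $(P,J)$, where $P\subseteq X$ is compact and convex and $J$ is the set of scenarios that have been given up.

**Algorithm 2.2** Search$(t)$

1. Initialize the node list with $(\{x\in X:cx\le t\},\emptyset)$. Here and below, nodes with $P=\emptyset$ are discarded.
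2. While the list is nonempty:
   * Remove a node $(P,J)$ and compute $\hat x=\arg\min_P\Phi$.
   * If $\hat x$ is $\epsilon$-close to $C_k$ for every $k\notin J$, return $\hat x$.
   * Otherwise choose $k\notin J$ for which it is not, and run Separate$(\hat x,C_k)$.
   * For each returned $u^i$, add the *cut child* $(\{x\in P:(u^i)^\top(x-\hat x)\ge\epsilon\},J)$.
   * If $\pi(J\cup\{k\})\le\alpha$, add the *drop child* $(P,J\cup\{k\})$.
3. Return "fail".

### 2.3. Convergence and size of the tree

**Lemma 2.2.** *If $\hat x$ minimizes $\Phi$ over a convex set $P\subseteq X$, then $\Phi(x)\ge\Phi(\hat x)+\|x-\hat x\|^2$ for all $x\in P$.*

*Proof.* Apply (2.1) with $x'=\hat x$. The left-hand side is at least $\Phi(\hat x)$. Subtract $\Phi(\hat x)$, divide by $\theta$, and let $\theta\downarrow0$. ∎

**Theorem 2.3.** *Under A1–A3, Algorithm 2.2 processes at most*
$$N=\binom{\kappa+d+2}{d+1}2^{pd}\le2^{O(\Lambda)}\tag{2.3}$$
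*nodes. Each requires at most $h+2^p$ single-scenario mixed-integer problems (with lexicographic tie-breaking) and $O(2^p)$ continuous convex problems. The algorithm either returns an $\epsilon$-feasible point with $cx\le t$, or returns "fail", in which case $\mathrm{OPT}>t$.*

*Proof.* Every point of a cut child is at distance at least $\epsilon$ from the parent's point $\hat x$. By Lemma 2.2, $\min_P\Phi$ increases by at least $\epsilon^2$ along each cut edge. It is unchanged along a drop edge. A path from the root therefore has at most $d$ cut edges, and by definition it has at most $\kappa$ drop edges.

Label drop edges by $0$ and cut edges by their index in $[2^p]$. A node is determined by the string of labels on its path. The number of strings with at most $\kappa$ zeros and at most $d$ other labels is
$$\sum_{b=0}^d\sum_{a=0}^{\kappa}\binom{a+b}{b}2^{pb}\le2^{pd}\sum_{b=0}^d\binom{\kappa+b+1}{b+1}\le N.$$
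Moreover $\binom{\kappa+d+2}{d+1}\le(e(2+\kappa/d))^{2d}$, which gives (2.3). The work per node follows from Proposition 2.1.

A returned point is $\epsilon$-feasible because $\pi(J)\le\alpha$ at every node. Now let $x^*$ be feasible for (CCP) with $cx^*\le t$, and put $J^*=\{k:x^*\notin C_k\}$. Call a node *consistent* if $x^*\in P$ and $J\subseteq J^*$. The root is consistent. Suppose that a consistent node branches on scenario $k$. If $k\in J^*$, its drop child exists and is consistent. If $k\notin J^*$, one of its cut children is consistent, by (2.2). So the list contains a consistent node until a point is returned, and the algorithm cannot fail. The feasible set of (CCP) is compact, so failure implies $\mathrm{OPT}>t$. ∎

Let $\Delta=\max_Xcx-\min_Xcx$ and $\eta>0$. With $O(\log(2+\Delta/\eta))$ calls to Search, bisection on $t$ either proves infeasibility or finds an $\epsilon$-feasible point of cost at most $\mathrm{OPT}+\eta$.

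*Remark 2.4.* We compare the cost with the optimum of the unrelaxed problem. This is what a branch-and-cut method certifies when it accepts $\epsilon$-feasible incumbents and derives its cuts from the unrelaxed sets. Theorem 2.9 of [19] is phrased in terms of optimality for the relaxed problem. We make no such claim, and that task is NP-hard even for $d=1$ (see Section 4.4).

## 3. Algorithmic details and extensions

### 3.1. Polynomial time for linear data

We say that the data are *linear* if $X$ is a polytope given by inequalities, all functions $g$ are affine, and all numbers are rational. Let $L$ be the encoding length of the instance, including $\epsilon$ and $R^2$ or $U$. We use the fact that a mixed-integer linear program with $p$ integer variables can be solved in time $F(p)$ times a polynomial in its length, for a function $F$ of $p$ alone [16].

**Theorem 3.1.** *Assume A1–A3 and linear data, in the Euclidean or the budget setting. In time $F(p)\,2^{O(\Lambda)}\mathrm{poly}(L)$ one can either prove that (CCP) is infeasible or find an $\epsilon$-feasible point with $cx\le\mathrm{OPT}$. In the Euclidean setting this time is polynomial for fixed $p$ and $R/\epsilon$.*

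*Proof.* We make three changes, which keep all subproblems linear and all numbers short.

*Test set.* Replace $B$ by a polytope $B'$ with $\frac34B\subseteq B'\subseteq B$, given as a projection of a system of polynomial size. In the budget setting take $B'=B$. In the Euclidean setting, let $B'$ consist of those $b\in[-\epsilon,\epsilon]^n$ for which some $z$ satisfies
$$\sum_jz_j\le\tfrac34\epsilon^2,\qquad z_j\ge2ab_j-a^2\quad\text{for all }j\in[n],\ a\in\{\epsilon l/n:l=-n,\dots,n\}.$$
The choice $z_j=b_j^2$ shows $\frac34B\subseteq B'$. The grid point nearest to $b_j$ gives $z_j\ge b_j^2-\epsilon^2/(4n^2)$, which shows $B'\subseteq B$.

The proof of Proposition 2.1 applies with $B'$. The answer "close" remains correct, and the cuts have depth $3\epsilon/4$. Now $\psi$ is the value of a linear program, and $s^i$ is read from a basic dual solution. After $s^i$ is scaled to an integer vector, the strict inequality in step 2 becomes $(s^i)^\top(y-y^i)\le-1$. So each $y^i$ is found with $p+1$ mixed-integer linear programs. A hyperplane separating $D_i$ from $\hat x+B'$ is found by linear programming.

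*Cuts.* Round each normalized cut to a rational inequality that, on $X$, is implied by $(u^i)^\top(x-\hat x)\ge3\epsilon/4$ and implies $(u^i)^\top(x-\hat x)\ge5\epsilon/8$. As $X$ is bounded, $\mathrm{poly}(L)$ bits suffice, independently of the depth of the node.

*Master.* In both settings $\Phi$ is a sum of at most $n+1$ univariate convex functions. Replace each by the maximum of $\mathrm{poly}(n,d)$ rationally rounded tangents, with total error at most $\epsilon^2/128$ on $X$. The master becomes a linear program. Its solution $\hat x\in P$ satisfies $\Phi(\hat x)\le\min_P\Phi+\epsilon^2/64$. By Lemma 2.2, $\hat x$ is within $\epsilon/8$ of the exact minimizer.

Every point of a cut child is now at distance at least $\epsilon/2$ from the exact minimizer at the parent. The proof of Theorem 2.3 thus applies with $4d$ in place of $d$. All numbers have length polynomial in $L$, $d$ and the length of $t$.

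It remains to choose $t$. If Search fails at $t=\max_Xcx$, the problem is infeasible. Otherwise, note that a finite OPT is the value of a linear program obtained by fixing the satisfied scenarios and their integer variables. Its denominator is therefore at most a computable number $K=2^{\mathrm{poly}(L)}$. By bisection, find $t_-<\mathrm{OPT}$ and a successful budget $t_+$ with $t_+-t_-<K^{-2}$. The interval $(t_-,t_+]$ contains at most one fraction $t$ with denominator at most $K$, and continued fractions find it. If it exists and Search$(t)$ succeeds, the returned point costs at most $t\le\mathrm{OPT}$. In every other case $\mathrm{OPT}>t_+$, and we return the point found at $t_+$. ∎

### 3.2. General distributions

We now drop A1 and assume only that independent scenarios satisfying A2 can be drawn. The choices in Algorithm 2.1 are made by a fixed rule, and all events below are assumed measurable. Put
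$$\mathrm{viol}(x)=\Pr(x\text{ is not }\epsilon\text{-close to }C(\omega)).$$
The next proof applies an online-to-batch argument, in the spirit of [18], to all paths of the tree at once.

**Theorem 3.2.** *Assume A2 and A3. Let $\alpha,\beta\in(0,1)$ and $\gamma\in(0,1]$, and put*
$$\Lambda'=d\,\bigl(p+\log_2(2/\gamma)\bigr)+\log_2(2/\beta).$$
*Given $t$, there is an algorithm that draws $O(\Lambda'/(\gamma^2\alpha))$ scenarios and processes $2^{O(\Lambda')}$ nodes. With probability at least $1-\beta$, it either returns $x\in X$ with $cx\le t$ and $\mathrm{viol}(x)\le(1+\gamma)\alpha$, or correctly reports that (CCP) has no feasible point of cost at most $t$. For linear data in either setting, with $L$ also bounding the length of $t$ and of each scenario, the time is $F(p)\,2^{O(\Lambda')}\mathrm{poly}(L,1/\alpha)$.*

*Proof.* For an absolute constant $A\ge2$, set
$$S=\lceil A\Lambda'/(\gamma^2\alpha)\rceil,\qquad\mu=\alpha S,\qquad\delta=\gamma/16,\qquad\kappa=\lfloor(1+\delta)\mu\rfloor,$$
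and define $N$ by (2.3). Since $\Lambda'\ge d$, we have $2+\kappa/d=O(A\Lambda'/(\gamma^2d))$. Together with $d\ln(\Lambda'/d)\le\Lambda'$, this gives $\ln N=O(\Lambda'\ln A)$. On the other hand $\delta^2\mu\ge A\Lambda'/256$. We can therefore fix $A$ so that
$$\delta^2\mu\ge3\bigl(d+\ln(3N/\beta)\bigr).\tag{3.1}$$

*The algorithm.* Draw $\omega_1,\dots,\omega_S$ and run the following one-pass version of Algorithm 2.2. The root starts scanning at $\omega_1$. A node scans until it meets the first $\omega_j$ whose set is not $\epsilon$-close to its point $\hat x$. It branches on that scenario, and its children resume at $\omega_{j+1}$. A drop child is created if the path has fewer than $\kappa$ drops. As before, there are at most $N$ label strings.

A node *succeeds* if its scan reaches the end of the sample. If no node succeeds, report failure. Otherwise take one successful node. Its path carries at most $d+1$ distinct points $\hat x$. Test them on $S$ fresh scenarios and return one with the fewest violations.

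*Some node succeeds.* Let $x^*$ be feasible with $cx^*\le t$. By the Chernoff bound and (3.1), it lies outside more than $\kappa$ of the sets $C(\omega_j)$ with probability at most $e^{-\delta^2\mu/3}\le\beta/3$. Outside this event, the consistency argument of Theorem 2.3 shows that some node succeeds.

*A successful path contains a good point.* Fix a label string $\tau$ in advance. Follow it through the sample, consuming one label at each violation. If the labels run out, or the requested child does not exist, keep the current point until the end. Let $x_j$ be the point tested on $\omega_j$, and let $I_j$ be the indicator of a violation. Since $x_j$ depends only on $\omega_1,\dots,\omega_{j-1}$,
$$\mathbb E[e^{-\delta I_j}\mid\omega_1,\dots,\omega_{j-1}]=1-(1-e^{-\delta})\,\mathrm{viol}(x_j)\le\exp\Bigl(-\frac{\delta}{1+\delta}\,\mathrm{viol}(x_j)\Bigr).$$
Hence $\exp\bigl(\frac\delta{1+\delta}\sum_j\mathrm{viol}(x_j)-\delta\sum_jI_j\bigr)$ has expectation at most one. By Markov's inequality and a union bound, with probability at least $1-\beta/3$ every string satisfies
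$$\sum_{j=1}^S\mathrm{viol}(x_j)\le(1+\delta)\Bigl(\sum_{j=1}^SI_j+\delta^{-1}\ln(3N/\beta)\Bigr).$$
For the string of a successful node, $\sum_jI_j\le\kappa+d$. By (3.1), the right-hand side is then at most $(1+\delta)(1+2\delta)\mu\le(1+4\delta)\mu$. So some point on the path has $\mathrm{viol}\le(1+4\delta)\alpha$.

*The final test selects a good point.* On the fresh sample, a point with $\mathrm{viol}\le(1+4\delta)\alpha$ has fewer than $(1+10\delta)\mu$ violations. A point with $\mathrm{viol}>(1+16\delta)\alpha$ has more than that number. By the Chernoff bounds, each of these statements fails with probability at most $e^{-6\delta^2\mu}$ per point. The total is at most $(d+1)e^{-6\delta^2\mu}\le\beta/3$.

For linear data, make the three changes of Theorem 3.1. Repeat the argument with $4d$ in place of $d$, and with $\mathrm{viol}$ defined through $B'$, which can only increase it. ∎

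### 3.3. Recourse costs

The method also covers second-stage objectives. Under A1–A3, let $Q_k(x)$ be the minimum of a real-valued convex function $f_k(x,v,y)$ over the feasible recourse decisions in scenario $k$, with $Q_k(x)=+\infty$ if there are none. A first-stage cost can be included in $f_k$. Put $Q_k^\epsilon(x)=\min_{x'\in x+B}Q_k(x')$.

**Proposition 3.3.** *For each $\eta>0$, a tree with at most $\sum_{b=0}^d(h2^p)^b$ nodes produces a list of points of $X$, one per node, with the following property. For every $x^*\in X$, some point $\hat x$ of the list satisfies $Q_k^\epsilon(\hat x)\le Q_k(x^*)+\eta$ for all $k\in[h]$ simultaneously.*

*Proof.* Start with $P=X$. At each node, add $\hat x=\arg\min_P\Phi$ to the list. For each $k$ define
$$C_k'=\{x\in C_k:\ Q_k(x)\le Q_k^\epsilon(\hat x)-\eta\},$$
which equals $C_k$ when $Q_k^\epsilon(\hat x)=+\infty$. This set satisfies A2, and $\hat x$ is not $\epsilon$-close to it. Create the cut children given by Separate$(\hat x,C_k')$ for all $k$. By Lemma 2.2 the depth is at most $d$.

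If $x^*\in P$ and the required inequality fails for scenario $k$, then $x^*\in C_k'$, so some child contains $x^*$. Following such children from the root must end at a node where all the inequalities hold. ∎

The list does not depend on the probabilities. For every monotone, translation-equivariant risk measure $\rho$, it therefore contains a point with $\rho(Q^\epsilon(\hat x))\le\inf_{x\in X}\rho(Q(x))+\eta$. This includes the expectation, quantiles and conditional value-at-risk.

## 4. Lower bounds

In Sections 4.1–4.3, $X$ is the Euclidean unit ball ($R=1$) or the simplex of the budget setting with $U=1$. We take $c=0$ and $\epsilon\le10^{-3}$, and put $\sigma=100\epsilon$.

### 4.1. Embedding words in the first-stage set

For a word $w\in[q]^m$, let $E^w$ be the $m\times q$ zero-one matrix with ones in the positions $(j,w_j)$. The $\infty$-norm of a matrix is its largest absolute entry.

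**Lemma 4.1.** *Let $q\ge2$ and $n\ge(q/\epsilon)^{16}$. Put $m=\lfloor\sigma^{-2}\rfloor$ in the Euclidean setting and $m=\lfloor\frac12\sigma^{-2}\ln n\rfloor$ in the budget setting, so that $10^{-6}d\le m\le d$. There are a linear map $M:\mathbb R^n\to\mathbb R^{m\times q}$, a set $W\subseteq[q]^m$ with $|W|\ge0.9\,q^m$, and points $x^w\in X$ for $w\in W$, such that*
$$\|Mx\|_\infty\le\|x\|\quad\text{for all }x,\qquad\|Mx^w-\sigma E^w\|_\infty\le\epsilon\quad\text{for all }w\in W.$$

*Proof.* In the Euclidean setting $n\ge mq$. Let $M$ be the projection onto $mq$ coordinates, and let $x^w$ be $\sigma E^w$ padded with zeros. Its norm is $\sigma\sqrt m\le1$.

In the budget setting, draw independent uniform matrices $\xi^1,\dots,\xi^n\in\{\pm1\}^{m\times q}$ and put $Mx=\sum_ix_i\xi^i$. The first inequality is then immediate. Fix $w$ and define $f(\xi)=\prod_j(1+\sigma\xi_{j,w_j})>0$. Independence gives
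$$\mathbb Ef=1,\qquad\mathbb E[f\xi]=\sigma E^w,\qquad\mathbb Ef^2=(1+\sigma^2)^m\le\sqrt n.$$
Let $z_i=f(\xi^i)/n$. The sum $\sum_iz_i$ and each entry of $Mz$ have variance at most $n^{-1/2}$. By Chebyshev's inequality, all of them are within $\epsilon/2$ of their means, except with probability at most
$$\frac{4(mq+1)}{\epsilon^2\sqrt n}\le\frac{4q\ln n}{10^4\epsilon^4\sqrt n}\le\frac{16q}{10^4\epsilon^4n^{1/4}}\le0.1.$$
In that case $x^w=z/\|z\|_1$ lies in $X$ and satisfies $\|x^w-z\|_1\le\epsilon/2$, so the second inequality holds. The expected fraction of such words is at least $0.9$, and some choice of $M$ attains it. ∎

For $j\in[m]$ and $i\in[q]$, define the polytope
$$T_{j,i}=\{x\in[-1,1]^n:\ |(Mx)_{j,l}-\sigma\mathbf 1[l=i]|\le\epsilon\ \text{ for all }l\in[q]\}.$$
We use three facts about these sets.

* For $w\in W$, the point $x^w$ belongs to $T_{j,w_j}$ for every $j$.
* No point is $\epsilon$-close to both $T_{j,i}$ and $T_{j,i'}$ with $i\ne i'$. Such a point would have $\sigma-2\epsilon\le(Mx)_{j,i}\le2\epsilon$.
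* A union of at most $2^p$ of these polytopes satisfies A2, using $p$ binary variables and big-M constraints.

### 4.2. All decomposition algorithms

A *decomposition algorithm* consists of a master and one worker per scenario. Everyone knows $X$, $c$, $\alpha$, $\epsilon$ and the probabilities, but only worker $k$ knows $C_k$. All parties have unlimited computing power and may use randomness. With probability at least $2/3$, the algorithm must return an $\epsilon$-feasible point if (CCP) is feasible, and must report infeasibility if no $\epsilon$-feasible point exists. Its cost is the worst-case number of bits exchanged. Cuts, columns, multipliers and branching decisions of any kind are all messages in this model.

We reduce from set disjointness, whose convex-hull version is studied in [13]. We use the theorem of [12]: two parties holding subsets of a set $\Gamma$ must exchange $\Omega(|\Gamma|)$ bits to decide, with probability $2/3$, whether the subsets intersect.

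**Theorem 4.2.** *There is an absolute constant $c_0>0$ such that the following holds in both settings. Let $p\ge1$ and $\kappa\ge0$ be integers, let $\epsilon\le10^{-3}$, and let $n\ge((\kappa+1)2^p/\epsilon)^{16}$. Every decomposition algorithm exchanges at least $c_02^{c_0\Lambda}$ bits on some instance with at most $\kappa+d+2$ scenarios, of which at most $\kappa$ may be violated. The recourse in this instance is linear, with at most $p$ binary variables per scenario.*

*Proof.* Take $m$ as in Lemma 4.1; it does not depend on $q$. Put $r=\lfloor\kappa/m\rfloor+1$ and $q=r2^p$, and apply the lemma.

Let $H$ be the binary entropy function. A Hamming ball of radius $m/10$ in $[q]^m$ has at most $2^{H(0.1)m}q^{m/10}\le q^{0.57m}$ elements. A greedy choice therefore gives $\Gamma\subseteq W$ with $|\Gamma|\ge0.9\,q^{0.43m}$, in which distinct words differ in more than $m/10$ positions.

Split $[q]$ into $r$ groups of size $2^p$. Given $A_1,A_2\subseteq\Gamma$, define the following scenarios.

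* For each $j\in[m]$ and each group $G$, a *light* scenario with set $\bigcup_{i\in G}T_{j,i}$ and probability $1/(3mr)$.
* For $k=1,2$, a *heavy* scenario with set $\mathrm{Conv}\{x^w:w\in A_k\}$ and probability $1/3$.

Let $\alpha=(r-1)/(3r)$. The chance constraint then requires both heavy scenarios and at least $m$ light ones. At most $(r-1)m\le\kappa$ scenarios may be violated, and there are $mr+2\le\kappa+d+2$ scenarios in total.

If $w\in A_1\cap A_2$, then $x^w$ is feasible. Conversely, let $x$ be $\epsilon$-feasible. For each $j$, it is $\epsilon$-close to at most one light scenario with index $j$, and hence to exactly one. So there is a word $w\in[q]^m$ with $(Mx)_{j,w_j}\ge\sigma-2\epsilon$ for all $j$. The linear function
$$\ell(x')=\frac1m\sum_j(Mx')_{j,w_j}$$
is $1$-Lipschitz and satisfies $\ell(x)\ge\sigma-2\epsilon$. Since $x$ is $\epsilon$-close to both heavy sets, there are words $a_k\in A_k$ with $\ell(x^{a_k})\ge\sigma-3\epsilon$ for $k=1,2$. If $a_k$ and $w$ differ in $e_k$ positions, Lemma 4.1 gives $\ell(x^{a_k})\le\sigma(1-e_k/m)+\epsilon$. Thus $e_k\le0.04m$. So $a_1$ and $a_2$ differ in at most $0.08m$ positions, which forces $a_1=a_2$.

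A decomposition algorithm therefore decides whether $A_1\cap A_2=\emptyset$. One party simulates the worker of the first heavy scenario, and the other simulates everyone else. Hence $\Omega(q^{0.43m})$ bits are needed.

Finally, $r\ge\max\{1,\kappa/d\}$ and $q\ge2$ give $p+\log_2(2+\kappa/d)\le\log_2(3q)\le3\log_2q$. Together with $m\ge10^{-6}d$, this yields $m\log_2q=\Omega(\Lambda)$. ∎

Conversely, if points and cuts are transmitted to the accuracy used in Section 3.1, Algorithm 2.2 exchanges $2^{O(\Lambda)}\mathrm{poly}(n,h)$ bits. In the range of Theorem 4.2, the exponent $\Lambda$ is therefore optimal up to a constant factor, jointly in $\epsilon$, $p$ and $\kappa$.

### 4.3. Number of samples

**Theorem 4.3.** *In either setting, let $p\ge1$, $\epsilon\le10^{-3}$, $n\ge(2^p/\epsilon)^{16}$ and $0<\alpha\le1/16$. Suppose that an algorithm draws $S$ scenarios and, on every feasible instance satisfying A2, returns a point with $\mathrm{viol}(x)\le2\alpha$ with probability at least $3/4$. Then $S=\Omega(pd/\alpha)$.*

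*Proof.* We adapt the standard argument of [11]. Apply Lemma 4.1 with $q=2^p$, and identify $[q]$ with $\{0,1\}^p$. A word $w$ then consists of $mp$ bits $w_{j,l}$. For $j\in[m]$, $l\in[p]$ and $b\in\{0,1\}$, let $C_{j,l,b}$ be the union of the sets $T_{j,i}$ with $i_l=b$. No point is $\epsilon$-close to both $C_{j,l,0}$ and $C_{j,l,1}$.

Each word $w$ defines a distribution. With probability $16\alpha$, choose $(j,l)$ uniformly and present $C_{j,l,w_{j,l}}$. Otherwise present $\mathbb R^n$. For $w\in W$, the point $x^w$ is feasible in every scenario. A point with $\mathrm{viol}(x)\le2\alpha$ must be $\epsilon$-close to $C_{j,l,w_{j,l}}$ for at least $7/8$ of the pairs $(j,l)$.

Suppose that $S\le mp/(320\alpha)$, and choose $w$ uniformly in $[q]^m$. In expectation the sample reveals at most $1/20$ of the bits. For an unrevealed bit, the output is $\epsilon$-close to the corresponding set with conditional probability at most $1/2$. The expected fraction of pairs served is thus at most $0.525$. By Markov's inequality, the algorithm succeeds with probability at most $0.525/0.875=0.6$. But by assumption it succeeds with probability at least $0.9\cdot0.75>0.6$. Hence $S>mp/(320\alpha)$. ∎

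This matches Theorem 3.2 with $\gamma=1$ and $\beta=1/4$.

### 4.4. Explicitly given instances

The heavy scenarios in Theorem 4.2 have long descriptions. Under the exponential time hypothesis (ETH), an exponent linear in $d$ is also necessary for short instances and arbitrary algorithms. We use the theorem of [8]: under ETH, for no computable $f$ can an $m$-clique in a $\nu$-vertex graph be detected in time $f(m)\nu^{o(m)}$.

**Proposition 4.4.** *Assume ETH, and consider linear data in the Euclidean setting. For no computable $f$ can an algorithm distinguish, in time $f(d)L^{o(d)}$, feasible instances from instances with no $\epsilon$-feasible point. This holds (i) for $p=0$ and any fixed rational $\alpha\in(0,1)$, and (ii) for $\alpha=0$ and $p=O(\log L)$.*

*Proof.* Given a graph on $[\nu]$, let $X$ consist of the nonnegative $m\times\nu$ matrices with row sums at most one that satisfy $x_{ji}+x_{j'i'}\le1$ whenever $j\ne j'$ and $i,i'$ are equal or nonadjacent. Take $R^2=m$ and $\epsilon=1/3$, so that $d=9m$. An $m$-clique gives a point of $X$ with an entry equal to one in each row. Conversely, $m$ entries of size at least $2/3$ must lie in distinct rows, and their columns form a clique.

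For (i), use the $m\nu$ scenarios $\{x:x_{ji}\ge1\}$, each with probability $\alpha/(m(\nu-1))$. Give the remaining probability, which is positive for large $\nu$, to the scenario $\mathbb R^n$. The chance constraint then requires $m$ of the halfspaces. For (ii), use the $m$ scenarios $\bigcup_i\{x\in X:x_{ji}\ge1\}$, each with $\lceil\log_2\nu\rceil$ binary variables. In both cases a clique gives a feasible point, and an $\epsilon$-feasible point gives a clique. ∎

If in (i) we take $\epsilon=m$ and use the halfspaces $x_{ji}\ge1+\epsilon$, then $d=1$, and an $\epsilon$-feasible point exists exactly when there is an $m$-clique. This proves the last claim of Remark 2.4.

### 4.5. Spatial branching on coordinates

The bound of Theorem 2.3 cannot be obtained by a better choice of branching variable in the algorithm of [19].

**Proposition 4.5.** *For every $n$ there is an instance in the Euclidean setting with $h=2$, $p=1$, $\alpha=0$ and $R/\epsilon=10$ that has no $\epsilon$-feasible point and has the following property. Suppose that a tree proves infeasibility by branching on coordinates of $x$ and by adding, at a node with box $I$, cuts valid for $\mathrm{Conv}(C_1\cap I)$ or $\mathrm{Conv}(C_2\cap I)$. Then the tree has more than $2^{3n/8}$ leaves.*

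*Proof.* Let $X=[-1,1]^n$, $R=\sqrt n$ and $\epsilon=\sqrt n/10$, and set
$$C_1=\Bigl\{x\in X:\Bigl|\sum_jx_j\Bigr|\ge n/4\Bigr\},\qquad C_2=\Bigl\{x\in X:\sum_jx_j=0\Bigr\}.$$
These sets are at distance at least $\sqrt n/4>2\epsilon$, so no point is $\epsilon$-feasible.

Every leaf box $I$ must satisfy $\mathrm{Conv}(C_1\cap I)\cap C_2=\emptyset$. The vertices of $X$ in $I$, if there are any, form a subcube. Suppose that this subcube fixes at most $3n/8$ coordinates. Then it contains a vertex with coordinate sum at least $n/4$ and one with sum at most $-n/4$. The segment between them meets $C_2$, a contradiction. So each leaf contains fewer than $2^{5n/8}$ vertices, and the leaves must cover all $2^n$ of them. ∎

On these instances, the number of nodes of Algorithm 2.2 is bounded independently of $n$.

## 5. Application: resource planning

In the resource planning models of [19, 20], the vector $x\ge0$ lists the capacities bought at prices $c>0$, and each $C(\omega)$ is closed under increasing $x$. We rescale so that $c=(1,\dots,1)$. The $\ell_1$ distance from $x$ to $C(\omega)$ is then the cost of the cheapest additional purchase that serves scenario $\omega$.

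We say that there is a *universal resource of relative price $\lambda\ge1$* if a given vector $a\ge0$ with $ca=\lambda$ satisfies
$$x,s\ge0,\quad x+s\in C(\omega)\quad\Longrightarrow\quad x+(cs)\,a\in C(\omega)\tag{5.1}$$
in every scenario. In words, any extra capacity can be replaced by a fully flexible resource at $\lambda$ times the cost.

**Corollary 5.1.** *Consider (CCP) over $x\ge0$, with upward closed scenario sets that satisfy A2 with linear data, and with a universal resource of relative price $\lambda$. Let $\alpha\in(0,1)$ and $\theta,\gamma\in(0,1]$. Assume sampling access to the scenarios, a positive lower bound on OPT, and an upper bound on the cost of some feasible point. Let $L$ bound the length of these data and of each scenario. In time*
$$F(p)\,(n+1)^{O(\lambda^2\theta^{-2}(p+\log(2/\gamma)))}\,\mathrm{poly}(L,1/\alpha)$$
*one can compute a point $x\ge0$ that, with probability at least $2/3$, satisfies*
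$$cx\le(1+\theta)\,\mathrm{OPT},\qquad\Pr(x\notin C(\omega))\le(1+\gamma)\alpha.$$

*Proof.* For a budget $t$, apply Theorem 3.2 in the budget setting with $U=t$ and $\epsilon=\theta t/(3\lambda)$. Then $d=\lceil18\lambda^2\theta^{-2}\ln(n+1)\rceil$. Bisection needs $\mathrm{poly}(L)$ calls, and with $\beta=1/\mathrm{poly}(L)$ all of them are correct with probability at least $2/3$. It yields a budget $t\le(1+\theta/3)\mathrm{OPT}$ and a point $\hat x$ with $c\hat x\le t$ and $\mathrm{viol}(\hat x)\le(1+\gamma)\alpha$.

Return $x=\hat x+\epsilon a$. Suppose that $\|x'-\hat x\|_1\le\epsilon$ for some $x'\in C(\omega)$, and let $s$ be the positive part of $x'-\hat x$. Then $\hat x+s\in C(\omega)$ and $cs\le\epsilon$. By (5.1) and upward closedness, $x\in C(\omega)$. Finally,
$$cx\le t+\lambda\epsilon\le(1+\theta/3)^2\,\mathrm{OPT}\le(1+\theta)\,\mathrm{OPT}.\qquad∎$$

The closest earlier guarantee that we know of is due to Swamy [24], for related fractional covering models with sampled distributions. His algorithm is polynomial in the price ratio as well, but its rounding step pays a factor $1+1/\gamma$ in cost for a factor $1+\gamma$ in risk. In Corollary 5.1 both factors can be arbitrarily close to one.

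## 6. Conclusions and future work

In high dimension, and for $p\ge1$ and small tolerance, the worst-case cost of scenario decomposition for (CCP) is $2^{\Theta(\Lambda)}$, up to polynomial factors. It is governed by the relative tolerance, the number of integer variables in one scenario, and the number of scenarios that may be violated. General integer variables cost no more in the exponent than binary ones, and in the Euclidean setting the first-stage dimension does not enter it.

The bounds are informative when $p$ and $R/\epsilon$ are moderate. They give no practical guarantee for the benchmarks of [19], which have hundreds of integer variables per scenario, and we have not tested the algorithm computationally. Theorem 4.2 shows that better guarantees for such instances must use more of their structure. It would be useful to identify recourse models on which Algorithm 2.1 returns far fewer than $2^p$ halfspaces, and to determine the exponent in dimensions below those covered by Lemma 4.1.
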